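\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\def\al{\alpha}
\def\om{\Omega}
\def\pa{\partial}
\def\na{\nabla}
\def\R{\mathbb R}
\def\B{\mathcal B}
\def\cL{\mathcal L}
\def\wtw{\widetilde W}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[A Square-Root Law for FETI-DP Constraints]{A Square-Root Law for the Number of FETI-DP Constraints in High Contrast Media with a Controlled Boundary Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study FETI-DP for a composite finite element and discontinuous Galerkin discretization of a diffusion problem on nonmatching meshes. In each subdomain, the maximum of the coefficient over the elements touching the boundary is assumed to be at most $\rho$ times its minimum over the subdomain. No upper bound is imposed in the interior. In two dimensions, deluxe scaling with $m\ge C_0$ adaptive constraints per edge is shown to give a condition number at most $C(1+\rho(H/h)/m^2)$. For bounded $\rho$, a uniformly bounded spectrum therefore needs only $O(\sqrt{H/h})$ constraints per edge, however many channels the medium contains. In three dimensions, with a primal wire basket, $O((H/h)\log^2(H/h))$ constraints per face suffice. Both counts are optimal in the worst case among constraints and scalings that act on each edge or face separately. In two dimensions, diagonal scalings can require order $H/h$ constraints, and constraints fixed independently of the coefficient can require order $(H/h)/\log(H/h)$.
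\end{abstract}
\maketitle

\section{Introduction}

Let $\om\subset\R^d$, $d=2,3$, be a bounded Lipschitz polytope and let $f\in L^2(\om)$. The model problem is to find $u^*\in H_0^1(\om)$ with
\begin{equation}\label{model}
\int_\om\al(x)\na u^*\cdot\na v\,dx=\int_\om fv\,dx\qquad\text{for all }v\in H_0^1(\om),
\end{equation}
where the positive coefficient $\al$ may vary by many orders of magnitude. We use conforming finite elements (FE) in each subdomain, couple the subdomains by a discontinuous Galerkin (DG) method, and solve the system by FETI-DP as in~\cite{DGS13}.

Write $n=H/h$ for the largest ratio of subdomain diameter to mesh size. Let $\chi$ be the largest contrast of $\al$ within the layer of elements touching a subdomain boundary. For $d=2$, with vertex constraints and a diagonal scaling, Du, Ma, Rahman and Xu~\cite{DMRX} bounded the condition number by $C\chi n^2$. They improved this to $C\chi n(1+\log n)^2$ when $\al$ nowhere falls below its minimum over the layer of its subdomain. Their work extends the FETI analysis of Pechstein and Scheichl~\cite{PS08,PS11}, where a layer of width $\eta$ leads to the factors $(H/\eta)^2$ and $H/\eta$. These estimates do not depend on the interior contrast, but they contain a power of $n$. We ask how many additional primal constraints it takes to remove that power.

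Adaptive methods reach any prescribed bound by taking constraints from local eigenvalue problems~\cite{MS07,KRR16,PD17,KCW}. They are often combined with deluxe scaling~\cite{DW16}, which was analyzed for the present discretization and subdomainwise constant coefficients in~\cite{DGS15}. This theory does not predict how many constraints will be selected. The a priori counts that we know for spectral spaces are of two kinds. One uses the number of inclusions and channels~\cite{GE10}, and here order $n$ channels may end next to one edge. The other uses the global contrast, as in the recent width estimates of~\cite{HMP}, and here that contrast is unbounded.

Let $\rho\ge\chi$ be the largest ratio between the maximum of $\al$ over a layer and its minimum over the corresponding subdomain. The stronger hypothesis of~\cite{DMRX} gives $\rho=\chi$. For $d=2$ we prove that the standard adaptive deluxe method with $m\ge C_0$ constraints per edge has its spectrum in $[1,\omega]$, where
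\begin{equation}\label{intro}
\omega\le C\Big(1+\frac{\min\{\rho n,\chi n^2\}}{m^2}\Big).
\end{equation}
For $C_0\le m\le n/120$, no edgewise constraints and scalings improve the worst-case dependence on any of the four parameters. The two regimes of~\cite{DMRX} thus have different answers. If only $\chi$ is bounded, a fixed fraction of the interface may have to be made primal. If $\rho$ is bounded, order $\sqrt n$ constraints per edge are sufficient, and in the worst case necessary. This count cannot be reached with a diagonal scaling, or with constraints chosen independently of $\al$. For $d=3$, bounded $\rho$ and a primal wire basket, the corresponding count is of exact order $n\log^2n$ per face.

The square root can be anticipated from $m$ parallel channels in a unit background. Each has conductance about $n/m$ through the layer and about $m$ to its neighbors, so the channels act independently only while $m^2\lesssim n$. Our task is to show that no other geometry is worse. We transfer the energy of a cut-off function from the interface to thin half shells, at a cost governed by a single effective conductance, and then average over the shells. Selecting good spheres goes back to the Courant--Lebesgue lemma, and is used for nonuniformly elliptic equations in~\cite{BS21}. Counting dimensions by comparing quadratic forms on concentric regions is an idea of~\cite{CM98,LW00}, also used in~\cite{HMP}. On a single planar shell we use a partition into pieces of equal mass, as in~\cite{BS67}.

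Section 2 describes the discretization and Section 3 the preconditioner. The upper bounds are proved in Section 4. Section 5 gives the examples that establish the lower bounds.

We write $b[u]=b(u,u)$ for a bilinear form and $A[z]=\langle Az,z\rangle$ for a symmetric matrix. The positive constants $c,C,C_0,C_1$ depend only on the shape regularity of the partition and on the shape regularity and quasi-uniformity of the subdomain meshes. The symbol $\simeq$ denotes two-sided bounds with such constants.

\section{DG Discretization}

Let $\{\om_i\}_{i=1}^N$ be a conforming, shape regular partition of $\om$ into simplices or parallelotopes of diameters $H_i$. A \emph{face} is a relatively open side of dimension $d-1$, and hence an edge when $d=2$. The common face of $\om_i$ and $\om_j$ is $E_{ij}$. Each $\om_i$ has a shape regular, quasi-uniform simplicial mesh with largest element diameter $h_i$, and $V_h(\om_i)$ is its space of continuous piecewise linear functions. No relation between $h_i$ and $h_j$ is required. We set $n=\max_iH_i/h_i$.

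The coefficient is constant on each element, and $\al_i$ is its restriction to $\om_i$. The boundary layer $\om_i^h$ is the union of the elements of $\om_i$ that touch $\pa\om_i$. Define
\[
\overline\al_i=\max_{\om_i^h}\al_i,\qquad \underline\al_i=\min_{\om_i^h}\al_i,\qquad \al_i^-=\min_{\om_i}\al_i,
\]
and
\begin{equation}\label{param}
\chi=\max_i\frac{\overline\al_i}{\underline\al_i},\qquad
\rho=\max_i\frac{\overline\al_i}{\al_i^-},\qquad
\beta=\min\{\rho n,\chi n^2\}.
\end{equation}
None of these quantities restricts $\al$ from above outside the layers.

An element $w$ of the local space $W_i$ consists of a function $u_i\in V_h(\om_i)$ and, for each interior face $E_{ij}$, a function $u_j\in V_h(\om_j)|_{\overline E_{ij}}$. Let $\al_{ij}=2\al_i\al_j/(\al_i+\al_j)$, $h_{ij}=2h_ih_j/(h_i+h_j)$ and $l_{ij}=2$. On a face in $\pa\om$ take instead $\al_{ij}=\al_i$, $h_{ij}=h_i$, $l_{ij}=1$ and $u_j=0$. As in~\cite{DMRX}, the local form is $a_i'=a_i+s_i+p_i$, where
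\begin{gather*}
a_i[w]=a_i[u_i]=\int_{\om_i}\al_i|\na u_i|^2,\qquad
s_i[w]=\sum_j\frac2{l_{ij}}\int_{E_{ij}}\al_{ij}\frac{\pa u_i}{\pa\mathbf n_i}(u_j-u_i),\\
p_i[w]=\sum_j\frac{\delta}{l_{ij}h_{ij}}\int_{E_{ij}}\al_{ij}(u_j-u_i)^2 .
\end{gather*}
The sums run over all faces of $\om_i$. The discretization of~\eqref{model} uses the form $\sum_ia_i'$ on $\prod_iV_h(\om_i)$. Put $d_i=a_i+p_i$. The following equivalence is standard; cf.~\cite[Lemma 2.1]{DMRX}.

\begin{lemma}\label{equiv}
There is $\delta_0\ge1$, depending only on the mesh regularity, such that $\frac12d_i\le a_i'\le\frac32d_i$ on $W_i$ whenever $\delta\ge\delta_0$.
\end{lemma}
\begin{proof}
We have $\al_{ij}\le2\al_i$ and $h_{ij}\le2h_i$, and $\na u_i$ is constant on each element. The Cauchy--Schwarz inequality therefore gives $|s_i[w]|\le C\delta^{-1/2}a_i[w]^{1/2}p_i[w]^{1/2}$.
\end{proof}

From now on $\delta\ge\delta_0$.

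\section{FETI-DP Preconditioner with Additional Constraints}

The material of this section is known~\cite{TW05,DGS13,KRR16,PD17}. We include the short proofs to fix the class of methods under consideration.

\subsection{Schur Complement Systems}
The interface unknowns of $W_i$ are those on the closures of the interior faces. Eliminating the other unknowns from $a_i'$ gives the Schur complement $S_i'$. We set $S'=\operatorname{diag}(S_1',\dots,S_N')$.

For $E=E_{ij}$, let $X_E$ be the space of nodal values of both meshes in the open face $E$. Each $w\in W_i$ has a component $w_E\in X_E$, and so does each element of $W_j$. Let $S_E^{(i)}$ be the principal block of $S_i'$ associated with $X_E$, and define $T_E^{(i)}$ by
\[
T_E^{(i)}[y]=\min\{a_i'[w]:w\in W_i,\ w_E=y\}.
\]
The form $S_E^{(i)}[y]$ is the same minimum with all other interface unknowns set to zero. It is positive definite by Lemma~\ref{equiv}, and $T_E^{(i)}\le S_E^{(i)}$.

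\subsection{FETI-DP Problem and Preconditioner}
All unknowns on the boundaries of interior faces are primal. They lie at the vertices for $d=2$ and on the wire basket for $d=3$. A \emph{method with $m$ constraints per face} is specified by choosing, for every interior face $E=E_{ij}$,
\begin{itemize}
\item a constraint matrix $C_E$ on $X_E$ with at most $m$ rows;
\item scaling matrices $D_E^{(i)},D_E^{(j)}$ on $X_E$ with $D_E^{(i)}+D_E^{(j)}=I$.
\end{itemize}
Let $\wtw$ consist of the families $w=\{w_i\}$ of interface vectors for which all copies of each primal unknown agree and $C_E(w_{i,E}-w_{j,E})=0$ on each face. By Lemma~\ref{equiv}, the restriction $\widetilde S$ of the form $S'$ to $\wtw$ is positive definite.

Put $Z=\prod_E\ker C_E$, and define $B:\wtw\to Z$ by $(Bw)_E=w_{i,E}-w_{j,E}$ for $i<j$. For $z\in Z$, let $B_D^Tz\in\wtw$ vanish at the primal unknowns and have the components $D_E^{(j)}z_E$ in $\om_i$ and $-D_E^{(i)}z_E$ in $\om_j$. Then $BB_D^T=I$. Enforcing $Bw=0$ by Lagrange multipliers gives the operator $F$, with preconditioner $M^{-1}$:
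\[
F=B\widetilde S^{-1}B^T,\qquad M^{-1}=B_D\widetilde SB_D^T .
\]
The method of~\cite{DMRX} has $d=2$, $m=0$ and $D_E^{(i)}=\overline\al_i(\overline\al_i+\overline\al_j)^{-1}I$.

Let $\omega$ be the largest eigenvalue of $M^{-1}F$, with $\omega=1$ if $Z=\{0\}$, and let $P=B_D^TB$.

\begin{lemma}\label{abstract}
If $Z\ne\{0\}$, all eigenvalues of $M^{-1}F$ are at least one, and
\[
\omega=\max_{0\ne w\in\wtw}S'[Pw]/S'[w].
\]
In particular, the condition number is at most $\omega$.
\end{lemma}
\begin{proof}
The eigenvalues are the stationary values of $M^{-1}[z]/F^{-1}[z]$. Here $M^{-1}[z]=S'[B_D^Tz]$ and $F^{-1}[z]=\min\{S'[w]:w\in\wtw,\ Bw=z\}$. The vector $B_D^Tz$ is admissible in this minimum, and both claims follow.
\end{proof}

\subsection{Deluxe Scaling and Adaptive Constraints}
The parallel sum of two positive semidefinite matrices is given by $(A:A')[z]=\min_y(A[y]+A'[z-y])$. Set
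\[
S_E=S_E^{(i)}:S_E^{(j)},\qquad T_E=T_E^{(i)}:T_E^{(j)}.
\]
The deluxe scaling $D_E^{(i)}=(S_E^{(i)}+S_E^{(j)})^{-1}S_E^{(i)}$ attains the minimum defining $S_E$:
\begin{equation}\label{deluxe}
S_E^{(i)}[D_E^{(j)}z]+S_E^{(j)}[D_E^{(i)}z]=S_E[z].
\end{equation}
Consider the eigenvalue problem
\begin{equation}\label{eig}
T_Ez_k=\sigma_k(E)S_Ez_k,\qquad 0\le\sigma_1(E)\le\sigma_2(E)\le\dots\le1,
\end{equation}
with $S_E$-orthonormal eigenvectors, and put $\sigma_k(E)=1$ for $k>\dim X_E$. The \emph{adaptive deluxe method} uses deluxe scaling and takes $z_k^TS_E$, $k\le\min\{m,\dim X_E\}$, as the rows of $C_E$.

\begin{lemma}\label{adaptive}
The adaptive deluxe method satisfies $\omega\le4d^2/\sigma$ whenever $\sigma:=\min_E\sigma_{m+1}(E)>0$.
\end{lemma}
\begin{proof}
Let $w\in\wtw$ and $z=Bw$. A subdomain has at most $2d$ faces. Hence~\eqref{deluxe} and the constraints give
\[
S'[Pw]\le2d\sum_ES_E[z_E]\le\frac{2d}\sigma\sum_ET_E[z_E].
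\]
It remains to sum the inequalities $T_E[z_E]\le S_i'[w_i]+S_j'[w_j]$.
\end{proof}

\section{Condition Number Estimate in Terms of the Number of Constraints}

Our upper bounds are collected in the next theorem. Part (iii) concerns a layer of positive width, as in~\cite{PS08}.

\begin{theorem}\label{main}
The adaptive deluxe method with $m$ constraints per face has the following properties.
\begin{enumerate}
\item[(i)] If $d=2$ and $m\ge C_0$, then
\[
\omega\le C\big(1+\beta/m^2\big).
\]
\item[(ii)] If $d=3$ and $m\ge C_0n$, then
\[
\omega\le C\big(1+\rho n(1+\log n)^2/m\big).
\]
\item[(iii)] Let $d=2$. Suppose that, for every $i$, $\al_i\le\rho_\eta\al_i^-$ within distance $\eta_i$ of $\pa\om_i$, where $2h_i\le\eta_i\le H_i$. Put $H/\eta=\max_iH_i/\eta_i$. Then $\omega\le C$ as soon as
\[
m\ge C_0\sqrt{\rho_\eta}\,\big(\sqrt{H/\eta}+\log n\big).
\]
\end{enumerate}
In each case the same bound holds for $1/\sigma_{m+1}(E)$ on every interior face $E$.
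\end{theorem}

\begin{proof}
Let $\Lambda\ge1$, with $\Lambda=1$ in case (iii), and define
\begin{equation}\label{count}
K=\begin{cases}
1+(\beta/\Lambda)^{1/2}&\text{in case (i)},\\
n+\rho n(1+\log n)^2/\Lambda&\text{in case (ii)},\\
\sqrt{\rho_\eta}\,(\sqrt{H/\eta}+\log n)&\text{in case (iii)}.
\end{cases}
\end{equation}
Fix $E=E_{ij}$. Lemma~\ref{cutoff} below provides a subspace $U_i\subset W_i$ of codimension at most $C_1K$ on which $S_E^{(i)}[w_E]\le C\Lambda a_i'[w]$, and likewise a subspace $U_j\subset W_j$.

For $z\in X_E$, minimize $a_i'[w_i]+a_j'[w_j]$ subject to $w_{i,E}+w_{j,E}=z$. The minimum is $T_E[z]$, and the minimizer of least Euclidean norm depends linearly on $z$. It thus belongs to $U_i\times U_j$ for all $z$ in a subspace of codimension at most $2C_1K$. For these $z$,
\[
S_E[z]\le S_E^{(i)}[w_{i,E}]+S_E^{(j)}[w_{j,E}]\le C\Lambda\,T_E[z].
\]
By the min-max principle, $1/\sigma_{m+1}(E)\le C\Lambda$ if $2C_1K\le m$. With $C_0=4C_1$, this condition holds in case (iii). It holds in cases (i) and (ii) for
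\[
\Lambda=\max\{1,16C_1^2\beta/m^2\}\quad\text{and}\quad
\Lambda=\max\{1,4C_1\rho n(1+\log n)^2/m\},
\]
respectively. Lemma~\ref{adaptive} completes the proof.
\end{proof}

For the rest of this section we fix $\om_i$ and an interior face $E$ of it, and write $h=h_i$. The set of nodes of the mesh of $\om_i$ in $E$ is $E_h$. Functions in $V_h(\om_i)$ are identified with their nodal values, and products are taken nodewise.

We replace $a_i$ by a network energy, so that the maximum principle is available without any condition on the angles of the mesh. For distinct nodes $x,y$, let $c_{xy}=h^{d-2}\sum_{\tau\ni x,y}\al|_\tau$, where the sum is over elements. Put
\[
e[u]=\sum_{\{x,y\}}c_{xy}(u_x-u_y)^2,\qquad(\cL u)_x=\sum_yc_{xy}(u_x-u_y).
\]
Then $e[u]\simeq a_i[u]$, element by element, and
\begin{equation}\label{degree}
\sum_yc_{xy}\le C\overline\al_ih^{d-2}\qquad\text{for }x\in E_h .
\end{equation}
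The \emph{potential} of a pair $(A_1,A_0)$ of disjoint nonempty node sets is the minimizer $\vartheta$ of $e$ among functions equal to $1$ on $A_1$ and $0$ on $A_0$. It satisfies $0\le\vartheta\le1$. Moreover, $\cL\vartheta$ is nonnegative on $A_1$, nonpositive on $A_0$, and zero elsewhere.

\begin{lemma}\label{transfer}
Let $\vartheta$ be the potential of $(A_1,A_0)$, and let $e_\vartheta$ be the part of $e$ formed by the pairs with $\vartheta_x\ne\vartheta_y$. Then $\sum_{A_0}|\cL\vartheta|=e[\vartheta]$, and for all $u\in V_h(\om_i)$,
\begin{align}
e[\vartheta u]&\le e[u]+\sum_{x\in A_1}(\cL\vartheta)_xu_x^2,\label{tr1}\\
\sum_{x\in A_1}(\cL\vartheta)_xu_x^2&\le4e_\vartheta[u]+2\sum_{y\in A_0}|(\cL\vartheta)_y|u_y^2.\label{tr2}
\end{align}
\end{lemma}
\begin{proof}
We use the familiar ground state identity
\[
(\vartheta_xu_x-\vartheta_yu_y)^2=\vartheta_x\vartheta_y(u_x-u_y)^2+(\vartheta_xu_x^2-\vartheta_yu_y^2)(\vartheta_x-\vartheta_y).
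\]
Multiply by $c_{xy}$ and sum, either over all pairs or over those with $\vartheta_x\ne\vartheta_y$. In both cases the last term contributes $\sum_{A_1}(\cL\vartheta)u^2$. This proves~\eqref{tr1} and also $\sum_{A_1}(\cL\vartheta)u^2\le e_\vartheta[\vartheta u]$. The same identity for $1-\vartheta$ gives
\[
e_\vartheta[(1-\vartheta)u]\le e_\vartheta[u]+\sum_{A_0}|\cL\vartheta|u^2 .
\]
For $u=1$ this is an equality, which proves the first claim. Finally,~\eqref{tr2} follows from $e_\vartheta[\vartheta u]\le2e_\vartheta[u]+2e_\vartheta[(1-\vartheta)u]$.
\end{proof}

Let $\theta$ be the potential that equals $1$ on $E_h$ and $0$ at the other nodes of $\pa\om_i$. For $x\in E_h$ set $\mu_x=(\cL\theta)_x$. By~\eqref{degree},
\begin{equation}\label{mu}
0\le\mu_x\le C\overline\al_ih^{d-2}.
\end{equation}
In view of~\eqref{tr1}, the quantity to be estimated is $\sum_{E_h}\mu_xu_x^2$.

Let $\B_s$ denote the open ball of radius $s$ about a point $x_0\in E$. We call $(x_0,r)$ a \emph{patch} if $r\ge2h$ and $\B_{5r}\cap\pa\om_i\subset E$. In that case $\B_{5r}\cap\om_i$ is a half ball. For a patch and an integer $q\ge1$, put $L=r/h$ and
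\[
\Phi=\frac1{q^2}\quad(d=2),\qquad\Phi=\frac{\log L}{rq}\quad(d=3).
\]
For $2r\le s\le3r$, let $Y_s$ be the set of nodes $y$ with $s\le|y-x_0|\le s+h$, and let
\[
\Sigma_s=\{x\in\om_i:s-h<|x-x_0|<s+2h\}.
\]
The next estimate involves only the total mass of the weights. This matters because we shall have no information on how they are distributed.

\begin{lemma}\label{shell}
Let $\nu_y\ge0$ for $y\in Y_s$, and let $|\nu|=\sum_y\nu_y$. On a subspace of $V_h(\om_i)$ of codimension at most $2q$,
\[
\sum_{y\in Y_s}\nu_yu_y^2\le C|\nu|L\Phi\,\|\na u\|_{L^2(\Sigma_s)}^2 .
\]
\end{lemma}
\begin{proof}
We may assume $|\nu|>0$. Write $g[u]=\|\na u\|_{L^2(\Sigma_s)}^2$. Every element that meets $\{s\le|x-x_0|\le s+h\}$ lies in $\overline\Sigma_s$.

Let $d=2$. Order $Y_s$ by polar angle as $y_1,\dots,y_J$, where $J\le CL$. An element meeting $\pa\B_s$ has a vertex outside the convex set $\B_s$, so every point of the half circle is within $h$ of $Y_s$. Consecutive angles therefore differ by at most $Ch/s$. Join $y_k$ to $y_{k+1}$ by two radial segments and an arc of $\pa\B_s$. These paths have length at most $Ch$, and each element meets a bounded number of them. Hence
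\begin{equation}\label{string}
\sum_{k<J}(u_{y_{k+1}}-u_{y_k})^2\le Cg[u].
\end{equation}
Mark the indices congruent to $1$ modulo $\lceil J/q\rceil$. For $l=1,\dots,q$, also mark the first index $k$ with $\nu_{y_1}+\dots+\nu_{y_k}\ge l|\nu|/q$. At most $2q$ indices are marked, and we require $u$ to vanish at the corresponding nodes. A maximal run of unmarked indices follows a marked index, has at most $J/q$ members, and has mass at most $|\nu|/q$. On such a run, $u_y^2$ is at most $J/q$ times the part of the sum~\eqref{string} with $k+1$ in the run. Summing over the runs gives $\sum\nu_yu_y^2\le C|\nu|Jq^{-2}g[u]$.

Let $d=3$. For a Lipschitz function $v$ on the unit disc, with mean $\bar v$, and for $0<\epsilon\le1/2$, one has~\cite{BX91}
\[
\|v-\bar v\|_{L^\infty}^2\le C\big(\log(1/\epsilon)\|\na v\|_{L^2}^2+\epsilon^2\|\na v\|_{L^\infty}^2\big).
\]
A bi-Lipschitz map carries this inequality to the unit hemisphere. Apply it to $v(\xi)=u(x_0+s\xi)$ with $\epsilon=h/s$. The part of $\pa\B_s$ in one element has area at most $Ch^2$, so both $\|\na v\|_{L^2}^2$ and $\epsilon^2\|\na v\|_{L^\infty}^2$ are at most $Ch^{-1}g[u]$. The same bound holds for the squared change of $u$ along the radial segment from $y\in Y_s$ to $\pa\B_s$. On the hyperplane $\bar v=0$ we thus have
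\[
u_y^2\le Ch^{-1}(\log L)\,g[u]\qquad\text{for all }y\in Y_s .
\]
On this hyperplane, modulo the kernel of $g$, the trace of $\sum\nu_yu_y^2$ relative to $g$ is at most $\tau:=C|\nu|h^{-1}\log L$. At most $q$ eigenvalues exceed $\tau/q=C|\nu|L\Phi$. Removing them leaves a subspace of codimension at most $q+1$.
\end{proof}

A given function has little energy in most shells, but the good shells depend on the function. The following lemma shows that this costs only a factor two in the codimension.

\begin{lemma}\label{average}
Let $a,b,g_1,\dots,g_J$ be positive semidefinite forms on a finite-dimensional space, with $\sum_lg_l\le a$, and let $\Lambda_0,\Lambda_1>0$. Suppose that for each $l$ the inequality $b\le\Lambda_0a+\Lambda_1g_l$ holds on a subspace of codimension at most $k$. Then $b\le(\Lambda_0+2\Lambda_1/J)a$ on a subspace of codimension at most $2k$.
\end{lemma}
\begin{proof}
Put $\Lambda=\Lambda_0+2\Lambda_1/J$. Diagonalize $b-\Lambda a$ and let $V$ be the span of its positive directions. It suffices to show that $\dim V\le2k$. On $V$, the form $b$ is an inner product and $a\le b/\Lambda$. For each $l$, on a subspace of $V$ of dimension at least $\dim V-k$,
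\[
g_l\ge\frac{1-\Lambda_0/\Lambda}{\Lambda_1}\,b=\frac2{J\Lambda}\,b .
\]
Taking traces on $V$ relative to $b$, we obtain
\[
\frac{2(\dim V-k)}\Lambda\le\sum_l\operatorname{tr}g_l\le\operatorname{tr}a\le\frac{\dim V}\Lambda .\qedhere
\]
\end{proof}

For a patch $(x_0,r)$ let $A=E_h\cap\overline\B_r$, and define the effective conductance
\[
Q=\min\{e[v]:v=1\text{ on }A,\ v=0\text{ at the nodes outside }\B_{2r}\}.
\]

\begin{lemma}\label{patch}
For every patch and every integer $q\ge1$, there is a subspace of $V_h(\om_i)$ of codimension at most $4q$ on which
\begin{equation}\label{patch1}
\sum_{x\in A}\mu_xu_x^2\le C\Big(1+\frac{Q\Phi}{\al_i^-}\Big)\int_{\om_i\cap\B_{4r}}\al|\na u|^2 .
\end{equation}
Moreover,
\begin{equation}\label{patch2}
\frac{Q\Phi}{\al_i^-}\le C\frac{\rho L}{q^2}\quad(d=2),\qquad
\frac{Q\Phi}{\al_i^-}\le C\frac{\rho L\log L}{q}\quad(d=3).
\end{equation}
\end{lemma}
\begin{proof}
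Denote the sum in~\eqref{patch1} by $b[u]$ and the integral by $a[u]$. For $2r\le s\le3r$, let $\theta^s$ be the potential that equals $1$ on $A$ and $0$ at the nodes outside $\B_s$. Then $e[\theta^s]\le Q$.

We have $\theta^s\le\theta$ on $E_h$ and outside $\B_s$. All remaining nodes are interior to $\om_i$, and $\cL\theta^s=\cL\theta=0$ at them. The maximum principle gives $\theta^s\le\theta$ everywhere. Both functions equal $1$ on $A$, so $\mu_x\le(\cL\theta^s)_x$ for $x\in A$.

Outside $\B_s$, the function $\cL\theta^s$ is supported in $Y_s$. Also $e_{\theta^s}[u]\le Ca[u]$. Thus Lemma~\ref{transfer} gives
\[
b[u]\le Ca[u]+2\sum_{y\in Y_s}\nu_yu_y^2,\qquad\nu_y=|(\cL\theta^s)_y|,\qquad|\nu|\le Q .
\]
By Lemma~\ref{shell}, on a subspace of codimension at most $2q$,
\[
b[u]\le Ca[u]+\frac{CQL\Phi}{\al_i^-}\,g_s[u],\qquad g_s[u]:=\al_i^-\|\na u\|_{L^2(\Sigma_s)}^2 .
\]
Take $s=2r+3lh$ for the integers $0\le l\le L/3$. This gives at least $L/3$ disjoint shells in $\B_{4r}$, so $\sum_sg_s\le a$. Lemma~\ref{average} now yields~\eqref{patch1}.

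Testing $Q$ with the indicator of $A$ and using~\eqref{degree} gives $Q\le C\overline\al_ih^{d-2}L^{d-1}$. This is~\eqref{patch2}.
\end{proof}

We can now prove the estimate used for Theorem~\ref{main}.

\begin{lemma}\label{cutoff}
Let $\Lambda$ and $K$ be as in~\eqref{count}, with the coefficient hypothesis of Theorem~\ref{main}(iii) in the third case. On a subspace of $W_i$ of codimension at most $C_1K$,
\[
S_E^{(i)}[w_E]\le C\Lambda\,a_i'[w].
\]
\end{lemma}
\begin{proof}
We first reduce the claim to the inequality
\begin{equation}\label{goal}
\sum_{x\in E_h}\mu_xu_x^2\le C\Lambda\,a_i[u]
\end{equation}
under at most $CK$ linear conditions on $u\in V_h(\om_i)$. Let $E=E_{ij}$, and let $u$ and $u_j$ be the components of $w$ on $\om_i$ and on $\overline E$. Require in addition that both vanish on $\pa E$. These are at most $Cn^{d-2}\le CK$ conditions. Let $\tilde w\in W_i$ have the components $\theta u$ and $u_j$, and zero components on the other faces. Its interface unknowns equal $w_E$ on $E$ and vanish elsewhere. Its penalty term equals that of $w$ on $E$ and vanishes on the other faces. Lemma~\ref{equiv}, \eqref{tr1} and~\eqref{goal} then give
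\[
S_E^{(i)}[w_E]\le a_i'[\tilde w]\le C\big(e[\theta u]+p_i[w]\big)\le C\Lambda\,a_i'[w].
\]

To prove~\eqref{goal} we cover $E$ by patches. Let $t(x)=\dist(x,\pa E)$. By shape regularity there is $c_0\in(0,1/8]$ such that, for $x\in E$, the ball of radius $5c_0t(x)$ about $x$ meets $\pa\om_i$ only in $E$. Let $\ell\ge\ell_0:=2h/c_0$. For $k\ge0$ with $2^k\ell\le H_i$, put $r_k=c_02^k\ell$ and $L_k=r_k/h$. Choose a maximal $r_k$-separated subset of
\[
\{x\in E:2^k\ell\le t(x)<2^{k+1}\ell\}.
\]
Its points are the centers of at most $C(n/L_k)^{d-2}$ patches of radius $r_k$. Together the patches cover the part of $E$ where $t\ge\ell$. The enlarged balls $\B_{4r_k}$ have bounded overlap, since $t\simeq2^k\ell$ on them and the centers of each generation are separated.

We shall choose $q=q_k$ so that $Q\Phi/\al_i^-\le C\Lambda$ on every patch. Summing~\eqref{patch1} then bounds the part of~\eqref{goal} where $t\ge\ell$, at the cost of
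\begin{equation}\label{cost}
C\sum_k(n/L_k)^{d-2}q_k
\end{equation}
conditions. Whenever $\ell=\ell_0$, we also require $u$ to vanish at the nodes of $E_h$ with $t<\ell$. There are at most $Cn^{d-2}$ of these.

\emph{Case (i) with $\beta=\rho n$.} Take $\ell=\max\{\ell_0,\Lambda h/\rho\}$ and $q_k=\lceil(\rho L_k/\Lambda)^{1/2}\rceil$, which is sufficient by~\eqref{patch2}. Since $\rho L_k/\Lambda\ge c_0$, rounding costs only a constant factor. Thus~\eqref{cost} is bounded by a geometric sum, and is at most $C(\rho n/\Lambda)^{1/2}$.

If $\ell>\ell_0$, the remaining nodes lie in the two end segments $I$ of $E$ of length $\min\{\ell,|E|\}$. Require $u$ to have mean zero on each. The definition of the Slobodeckij seminorm gives $\|u\|_{L^2(I)}^2\le\ell|u|_{H^{1/2}(I)}^2$. By~\eqref{mu} and the trace theorem,
\[
\sum_{x\in E_h\cap I}\mu_xu_x^2\le\frac{C\overline\al_i}h\|u\|_{L^2(I)}^2\le\frac{C\overline\al_i\ell}h\|\na u\|_{L^2(\om_i)}^2\le C\Lambda\,a_i[u].
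\]

\emph{Case (i) with $\beta=\chi n^2$.} No covering is needed. List the nodes of $\overline E$ in order as $x_1,\dots,x_J$, where $J\le Cn$, and put $q=\lceil(\beta/\Lambda)^{1/2}\rceil$. Require $u$ to vanish at the at most $q$ nodes whose index is congruent to $1$ modulo $\lceil J/q\rceil$. Then
\[
\sum_{x\in E_h}\mu_xu_x^2\le C\overline\al_i\frac{J^2}{q^2}\sum_{k<J}(u_{x_{k+1}}-u_{x_k})^2\le C\frac{\chi n^2}{q^2}a_i[u]\le C\Lambda\,a_i[u].
\]

\emph{Case (ii).} Take $\ell=\ell_0$ and $q_k=\lceil\rho L_k\log L_k/\Lambda\rceil$, which is sufficient by~\eqref{patch2}. There are at most $C(1+\log n)$ generations, so~\eqref{cost} is at most
\[
C\sum_k\Big(\frac n{L_k}+\frac{\rho n\log L_k}\Lambda\Big)\le CK .
\]

\emph{Case (iii).} Take $\ell=\ell_0$. For a patch $(x_0,r)$, test $Q$ with the interpolant of the positive part of
\[
\min\{1,\ 2-|x-x_0|/r,\ 1-2\dist(x,E)/\eta_i\}.
\]
Its support lies within distance $\eta_i$ of $E$ and has area at most $Cr\min\{r,\eta_i\}$. Its gradient is at most $C/\min\{r,\eta_i\}$. Hence $Q\le C\rho_\eta\al_i^-\max\{1,r/\eta_i\}$. We may therefore take $q_k=\lceil(\rho_\eta\max\{1,r_k/\eta_i\})^{1/2}\rceil$, and $\sum_kq_k\le CK$.
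\end{proof}

\section{Examples and Lower Bounds}

Let $\om$ be a cube divided into $4^d$ equal subdomains. Each subdomain has a uniform grid of $n^d$ cells, and all cells are split into simplices by the same Kuhn triangulation. The lower bounds below concern the largest eigenvalue $\omega$, which is also the quantity estimated in~\cite{DMRX}.

\begin{theorem}\label{lower}
Consider the methods of Section 3.2 with $m$ constraints per face on these meshes. In (a), (c) and (d), let $d=2$ and $1\le m\le n/120$.
\begin{enumerate}
\item[(a)] For any $1\le\chi\le\rho$, there is a coefficient with these parameters such that $\omega\ge c\beta/m^2$ for all constraints and all scalings.
\item[(b)] Let $d=3$, let $n$ be sufficiently large, and let $m\ge n$. There is a coefficient with $\rho=1$ such that $\omega\ge cn\log^2n/m$ for all constraints and all scalings.
\item[(c)] There is a coefficient with $\rho=1$ such that $\omega\ge cn/m$ for all constraints and all diagonal scalings.
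\item[(d)] For any given constraints, there is a coefficient with $\rho=1$ such that $\omega\ge cn/(m\log(m+1))$ for all scalings.
\end{enumerate}
\end{theorem}

The four parts are proved in Examples~\ref{exa}--\ref{exd}, after two lemmas.

Scale lengths so that the cells have side one. We use two adjacent subdomains that do not touch $\pa\om$,
\[
\om_1=(-n,0)\times(0,n)^{d-1},\qquad\om_2=(0,n)^d,
\]
with common face $E$. The coefficient is constant on cells and equals $1$ unless stated otherwise. In Examples~\ref{exb}--\ref{exd} we take $\chi=1$. On a cell, the energy is equivalent to $\al$ times the sum of squared differences along the edges of the cell. Since the meshes match, a vector $y\in X_E$ has a value $y_x\in\R^2$ at each node $x\in E$.

A \emph{conductor} in $\om_i$ is a connected union $G$ of closed cells, not touching $\pa\om_i$, on which $\al=\chi n^6$. A \emph{contact} of $G$ is a closed grid segment ($d=2$) or grid square ($d=3$) $Y$ in a face of $\om_i$, with two properties. Its translate by the inner unit normal lies in $G$, and $\al=\chi$ on the cells of $\om_1$ and $\om_2$ that have a side in $Y$. Sums over a contact are taken over its nodes.

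\begin{lemma}\label{stiff}
Let $i\in\{1,2\}$ and let $G_k$ be disjoint conductors in $\om_i$. Suppose that $G_k$ has congruent contacts $Y_k\subset E$ and $Y_k'$, and that all these contacts are disjoint. If $y\in X_E$, extended by zero to the other faces, vanishes on every $Y_k'$, then
\[
S_E^{(i)}[y]\ge c\chi\sum_k\sum_{x\in Y_k}|y_x|^2 .
\]
\end{lemma}
\begin{proof}
Let $w\in W_i$ have these interface values, and let $v$ be its component in $V_h(\om_i)$. Two nodes of $G_k$ are joined in $G_k$ by at most $Cn^d$ grid edges. Hence
\[
(\operatorname{osc}_{G_k}v)^2\le\frac{Cn^d}{\chi n^6}\int_{G_k}\al|\na v|^2 .
\]
Match the nodes $x\in Y_k$ bijectively with the nodes $x'\in Y_k'$. Then $|v_x|=|v_x-v_{x'}|$ is at most $\operatorname{osc}_{G_k}v$ plus the absolute differences along the normal edges at $x$ and $x'$. A contact has at most $Cn^{d-1}$ nodes and $2d-1\le6$, so $\chi\sum_k\sum_{Y_k}v_x^2\le Ca_i[w]$. Since $\al_{12}=\chi$ on $Y_k$, the penalty $p_i[w]$ controls the corresponding sum for the difference of the two components of $y_x$. Lemma~\ref{equiv} finishes the proof.
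\end{proof}

Call $\phi\in V_h(\om_i)$ \emph{admissible} if it vanishes on the boundary of every face $E'$ of $\om_i$ and its doubled trace $(\phi,\phi)\in X_{E'}$ lies in $\ker C_{E'}$.

\begin{lemma}\label{test}
Let $\{i,j\}=\{1,2\}$. If $\phi\in V_h(\om_i)$ is admissible and $z$ is its doubled trace on $E$, then
\[
S_E^{(j)}[D_E^{(i)}z]\le\omega\,a_i[\phi].
\]
\end{lemma}
\begin{proof}
Let $w_i$ consist of the doubled traces of $\phi$, and let $w_l=0$ for $l\ne i$. Then $w\in\wtw$. The terms $s_i$ and $p_i$ vanish for the extension $\phi$, so $S'[w]\le a_i[\phi]$. The component $(Pw)_j$ equals $-D_E^{(i)}z$ on $E$ and vanishes elsewhere. Now apply Lemma~\ref{abstract}.
\end{proof}

Suppose that both subdomains contain conductors as in Lemma~\ref{stiff}, with the same contacts $Y_k\subset E$ and with every $Y_k'$ in a face other than $E$. Let $\phi$ be continuous across $E$ and admissible on both sides. Since $z=D_E^{(1)}z+D_E^{(2)}z$, the two lemmas give, for every scaling,
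\begin{equation}\label{low}
\omega\,\big(a_1[\phi]+a_2[\phi]\big)\ge c\chi\sum_k\sum_{x\in Y_k}\phi(x)^2 .
\end{equation}

\begin{example}[Parallel channels]\label{exa}
Put $q=3m+1$ and $s=\lfloor n/(5q)\rfloor\ge1$. For $0\le k<q$ let
\begin{equation}\label{trap}
J_k=[(5k+2)s,(5k+3)s],\qquad\psi_k(x_2)=\big(1-\dist(x_2,J_k)/s\big)_+ .
\end{equation}
The conductors are $[1,n-1]\times J_k$ and their mirror images in $\om_1$. In the layers of $\om_1$ and $\om_2$, set $\al=\chi$ where $x_2\in\bigcup_kJ_k$ and $\al=1$ elsewhere. On the remaining cells of these two subdomains set $\al=\chi/\rho$. This coefficient has the prescribed parameters~\eqref{param}.

Let $\phi=\sum_kt_k\psi_k$. It vanishes on the horizontal edges, and the three vertical edges impose at most $3m<q$ conditions. Thus $\phi$ is admissible on both sides for some $t\ne0$. It is constant on each strip $x_2\in J_k$, and
\[
a_1[\phi]+a_2[\phi]\le C|t|^2(1+n\chi/\rho)/s .
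\]
The right side of~\eqref{low} is at least $c\chi s|t|^2$. Therefore
\[
\omega\ge\frac{c\chi s^2}{1+n\chi/\rho}\ge\frac{c\beta}{m^2},
\]
which proves (a).
\end{example}

\begin{example}[Wires around a subdomain edge]\label{exb}
Let $d=3$. Since $\omega\ge1$, we may assume $n\le m\le n\log^2n$. On $\overline\om_1\cup\overline\om_2$ define
\[
\xi(x)=(\max\{|x_1|,x_2\},\,x_3),\qquad\zeta(x)=\min\{|x_1|,x_2\}.
\]
For each power of two $r\in[n^{1/2},n/4]$, put $s=\lfloor\frac1{50}(rn\log n/m)^{1/2}\rfloor$. For large $n$ there are at least $\frac12\log n$ such $r$, and
\begin{equation}\label{srange}
n^{1/5}\le s\le r/\log n .
\end{equation}
The rectangle $[r,2r]\times[0,n]$ contains at least $rn/(400s^2)\ge25m/(4\log n)$ grid squares of side $10s$ with disjoint interiors. Taking all $r$ together gives more than $3m$ squares.

For a square with center $\xi_k$ and parameters $r,s$, let $R_k(x)=|\xi(x)-\xi_k|_\infty$. In each of the two subdomains take the conductor
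\[
\{\zeta\ge1,\ R_k\le1\}\cup\{1\le\zeta\le2,\ R_k\le s\}.
\]
It is a thin L-shaped wire joining two plates. Its contacts are the two squares $\{\zeta=0,\ R_k\le s\}$, one in $E$ and one in the face $x_2=0$.

Let $\phi_k$ interpolate the maximum of the two functions
\[
\Big(1-\frac{\log\max\{R_k,1\}}{\log s}\Big)_+,\qquad
\min\Big\{1,\Big(2-\frac{\max\{R_k,\zeta\}}s\Big)_+\Big\}.
\]
Then $\phi_k=1$ on the $k$th conductors and their contacts, and the supports of the $\phi_k$ are disjoint. For an integer $1\le l\le s$, at most $Crl$ nodes have $R_k=l$. The differences of the first function at those nodes are at most $C/(l\log s)$, so its squared differences sum to at most $Cr/\log s$. For the second function the sum is at most $Cs^3/s^2$. By~\eqref{srange},
\[
a_1[\phi_k]+a_2[\phi_k]\le\frac{Cr}{\log n}\le\frac{Cm}{n\log^2n}\,s^2 .
\]
The $\phi_k$ vanish on the wire baskets and have nonzero traces on only three faces. Some nontrivial combination of them is therefore admissible on both sides. The $k$th contact has at least $s^2$ nodes, so~\eqref{low} proves (b).
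\end{example}

\begin{example}[Staggered inclusions]\label{exc}
Let $d=2$, $q=2m+1$ and $s=\lfloor n/(10q)\rfloor\ge1$. For $0\le k<q$ write $I_k(a,b)=[(10k+a)s,(10k+b)s]$. Take the conductors
\[
[-2,-1]\times I_k(2,5)\subset\om_1,\qquad[1,2]\times I_k(4,7)\subset\om_2 .
\]
Both have the contact $Y_k=\{0\}\times I_k(4,5)$. Their second contacts are $\{0\}\times I_k(2,3)$ and $\{0\}\times I_k(6,7)$, respectively.

Let the scaling be diagonal. Since $D_E^{(1)}\mathbf1+D_E^{(2)}\mathbf1=\mathbf1$, for each $k$ there is $i\in\{1,2\}$ with
\[
\sum_{x\in Y_k}|(D_E^{(i)}\mathbf1)_x|^2\ge s/2 .
\]
One value of $i$ serves at least $m+1$ indices $k$. We treat $i=1$; the other case is symmetric. For these indices, let $\phi_k\in V_h(\om_1)$ interpolate
\[
\big(1-\dist(x,[-2,0]\times I_k(2,5))/s\big)_+ .
\]
These functions have disjoint supports and energy at most $C$, and they vanish on $\pa\om_1\setminus E$. Hence $\phi=\sum_kt_k\phi_k$ is admissible for some $t\ne0$. Let $z$ be its doubled trace. Because the scaling is diagonal, $D_E^{(1)}z$ vanishes on every $\{0\}\times I_k(6,7)$ and equals $t_kD_E^{(1)}\mathbf1$ on $Y_k$. Lemmas~\ref{stiff} and~\ref{test} give
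\[
cs|t|^2\le S_E^{(2)}[D_E^{(1)}z]\le C\omega|t|^2,
\]
which proves (c).
\end{example}

\begin{example}[One channel placed against the constraints]\label{exd}
Let $d=2$ and fix the constraints. Put $q=6m$ and $s=\lfloor n/(20q)\rfloor\ge1$. Use the intervals and functions~\eqref{trap}, $0\le k<q$, translated by $\lfloor n/3\rfloor$.

The vectors $t\in\R^q$ for which $\sum_kt_k\psi_k$ satisfies the constraints on the three vertical edges form a subspace of dimension at least $q/2$. The orthogonal projection $\Pi$ onto this subspace thus has a diagonal entry $\Pi_{ll}\ge1/2$. Its $l$th column divided by $\Pi_{ll}$ is a vector $t$ in the subspace with $t_l=1$ and $|t|^2\le2$.

Take as conductors only $[1,n-1]\times J_l$ and its mirror image. With $\zeta(x)=\dist(x_1,\{-n,0,n\})$, let $\phi$ interpolate
\[
\Big(1-\frac{\dist(x_2,J_l)}{s+\zeta/4}\Big)_++\Big(1-\frac\zeta s\Big)_+\sum_{k\ne l}t_k\psi_k(x_2).
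\]
This function equals $\sum_kt_k\psi_k$ on the vertical edges and vanishes on the horizontal ones. It is therefore admissible on both sides. It equals $1$ on the conductors. The second term has energy at most $C|t|^2$. The first has gradient at most $C/(s+\zeta)$ on vertical sections of length at most $C(s+\zeta)$. Consequently,
\[
a_1[\phi]+a_2[\phi]\le C\log(n/s)\le C\log(m+1).
\]
Now~\eqref{low} gives $\omega\ge cs/\log(m+1)$. This proves (d) and completes the proof of Theorem~\ref{lower}.
\end{example}

Since $\omega\ge1$, Theorem~\ref{lower}(a) shows that~\eqref{intro} is sharp for $C_0\le m\le n/120$. Part (b) shows that Theorem~\ref{main}(ii) is sharp for bounded $\rho$. We do not claim sharpness of the dependence on $\rho$ in three dimensions, or of Theorem~\ref{main}(iii).

\end{document}
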